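# How Much Can Heterogeneity Do for the Learning of Mixed Equilibria?

Claude

*Autonomous unpublished manuscript*

We study the local stability of purified equilibria under smoothed fictitious play in two-player games whose payoffs are Gaussian and independent across players. If the distribution of payoff perturbations is fixed before the game is drawn, a totally mixed equilibrium of an $n\times n$ game, $n\ge3$, is stable with probability less than $2^{1-n}$. This bound is sharp. If the distribution may be chosen afterwards, then under the sampling scheme of Ellison and Fudenberg the probability tends to $1/2$. In $N\times N$ games with i.i.d. normal payoffs, the expected number of equilibria that are stable on their supports can grow exponentially, at a best rate of about $0.112$. With logit perturbations it is only $\exp\{(1+o(1))(\log\log N)^3/2\pi^2\}$. *Journal of Economic Literature* Classification Numbers: C72, C73.

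## 1. INTRODUCTION

This paper asks how much the distribution of payoff heterogeneity can do for the learning of mixed equilibria. The setting is that of Ellison and Fudenberg [4], which builds on Harsanyi [8] and Fudenberg and Kreps [7]. Two large populations best respond to the time average of each other's play, and small idiosyncratic payoff shocks smooth the aggregate response.

Ellison and Fudenberg showed that an equilibrium of a $3\times3$ game can be stable under one distribution of shocks and unstable under another. They also drew $3\times3$ games at random and found that 16.8% were stable under i.i.d. shocks, leaving open the frequency in larger games. The two findings together raise a question. Which distribution makes the most games learnable, and how large a share can it reach?

Our first result answers this for Gaussian payoffs drawn independently for the two players. With $n\ge3$ strategies, every distribution stabilizes the totally mixed equilibrium with probability less than $2^{1-n}$. Independent normal shocks come arbitrarily close if their variances differ by orders of magnitude across strategies. There is also a lower bound of $2^{-n^2/2+O(n)}$. When payoffs are i.i.d. and the equilibrium is uniform, it is attained by i.i.d. shocks, so the most familiar specification is then the least favorable one. In the experiment of [4], every distribution gives a frequency between 14.2% and 25%.

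The second result lets the distribution depend on the game. Half of the sampled equilibria have index $-1$, and no distribution stabilizes those. Under the sampling scheme of [4], the share of the others that can be stabilized tends to one as $n$ grows.

The remaining results count the equilibria of an $N\times N$ game with i.i.d. normal payoffs that are stable on their supports. The expected number of all equilibria grows like $e^{0.282N}$. We show that the best distributions make the expected number of stable ones grow like $e^{0.112N}$. Under logit shocks, an equilibrium with support size $n$ is stable with probability $\exp\{-(c_*+o(1))n^{3/2}\}$, where $c_*=4\pi/(3\sqrt6)$. The expected number of stable equilibria then grows more slowly than any power of $N$.

The closest later work on learning concerns stability under all perturbations, or in special classes of games. Hofbauer and Hopkins [10] show that a mixed equilibrium is stable under all of their perturbed best response dynamics exactly when the game is equivalent to a zero-sum game. So and Ma [20] study a related notion with many players. Hofbauer and Sandholm [11] prove global convergence in several classes, and Sandholm [18] gives sufficient conditions for purified equilibria to be stable or unstable. Pangallo, Heinrich and Farmer [16] simulate learning in random games. The count of all equilibria is due to Berg and Weigt [1] and McLennan and Berg [14].

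Our tools have several sources. Stabilizing a matrix by separating scales is the idea of Fisher and Fuller [5]. Edelman [3], Lakshminarayan [12], Forrester [6] and Reddy [17] study the probability that a random matrix, or a product of them, has real spectrum. Lemma 1 combines Edelman's change of variables with triangular decompositions used by Newman [15] and Dedieu and Shub [2], and with a symmetry due to Harish-Chandra (see [9]).

## 2. THE MODEL

Each player has $n=d+1$ strategies, labeled $0,\dots,d$. Player $i$'s payoff matrix $P_i$ has her own strategies as rows, and $\sigma^*=(\sigma_1^*,\sigma_2^*)$ is a totally mixed equilibrium. Let $B$ be the $n\times d$ matrix with columns $e_j-e_0$, and put $A_i=B^{\top}P_iB$. The entries of $A_i$ are the double differences called $\Delta_i$ in [4]. We assume that $A_1$ and $A_2$ are invertible. The *index* of $\sigma^*$ is the sign of $(-1)^d\det A_1\det A_2$.

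An agent in population $i$ receives an extra payoff $\varepsilon\theta_j$ from strategy $j$, where $\theta\in\mathbb R^n$ has distribution $F_i$. For $u\in\mathbb R^d$ and $u_0=0$, let $C_i(u)\in\mathbb R^d$ list the probabilities that strategies $1,\dots,d$ maximize $u_j+\theta_j$. We call $F=(F_1,F_2)$ *admissible* if each $F_i$ has a continuous positive density and each $C_i$ is continuously differentiable. Then $C_i$ is a diffeomorphism onto the interior of the simplex, with symmetric positive definite derivative [11, Theorem 2.1 and its proof].

Write $x_i$ for the last $d$ coordinates of population $i$'s average play. The learning process of [4] is
$$\dot x_i=C_i\big(A_i(x_{-i}-x^*_{-i})/\varepsilon\big)-x_i .$$
Its steady states solve $A_i(x_{-i}-x_{-i}^*)=\varepsilon C_i^{-1}(x_i)$. By the implicit function theorem there is exactly one near $x^*$ for small $\varepsilon$, and it converges to $x^*$. We call $\sigma^*$ *stable* if this steady state is asymptotically stable for all small $\varepsilon$, and *unstable* if it is unstable for all small $\varepsilon$. Put
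$$L_i=DC_i\big(C_i^{-1}(x_i^*)\big),\qquad M=-L_1A_1L_2A_2 .$$
The following is the criterion of [4, Proposition 3], written for any $n$.

**PROPOSITION 1.** *If $M$ has $d$ distinct positive eigenvalues, then $\sigma^*$ is stable. If $M$ has an eigenvalue outside $[0,\infty)$, then $\sigma^*$ is unstable. In particular, an equilibrium of index $-1$ is unstable for every admissible $F$.*

*Proof.* The Jacobian at the steady state is
$$-I+\frac1\varepsilon\begin{pmatrix}0&L_1^\varepsilon A_1\\L_2^\varepsilon A_2&0\end{pmatrix},\qquad L_i^\varepsilon\to L_i .$$
Its eigenvalues are $-1\pm\varepsilon^{-1}\sqrt{-\mu}$, where $\mu$ runs over the eigenvalues of a real matrix converging to $M$. In the first case every $\mu$ is eventually positive, so all real parts equal $-1$. In the second case some real part tends to $+\infty$. Index $-1$ means $\det M<0$, which forces a negative eigenvalue. ■

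We now draw the game at random. For an integer $m\ge0$, let $G^{(m)}$ be a $d\times d$ matrix with density proportional to $|\det G|^m\exp(-\frac12\operatorname{tr}G^\top G)$. In a *Gaussian design*, $\sigma^*$ is fixed and
$$A_i=U_iG_iV_i .$$
Here $U_i$ and $V_i$ are fixed invertible matrices, and $G_1,G_2$ are independent copies of $G^{(m)}$ with $m=0$ or $1$. Two cases matter to us.

*The base design.* The entries of $A_1$ and $A_2$ are independent standard normals, and constants are added to each strategy's payoffs to make $\sigma^*$ an equilibrium. For $n=3$ and uniform $\sigma^*$, this is the experiment of [4, Section 4.4].

*The i.i.d. design.* The entries of $P_1$ and $P_2$ are independent standard normals, and we condition on the totally mixed equilibrium being $\sigma^*$. To see that this is a Gaussian design, let $U=(B^\top B)^{1/2}$, and let $\Pi_y$ have orthonormal rows spanning $y^\perp$. Then $B^\top P_i=U\Gamma$, with $\Gamma$ a standard Gaussian $d\times n$ matrix whose kernel is spanned by $y=\sigma^*_{-i}$. By rotation invariance, the kernel is uniformly distributed and independent of $G_i=\Gamma\Pi_y^\top$. The law of $G_i$ is orthogonally invariant on both sides, and $G_iG_i^\top=\Gamma\Gamma^\top$ is Wishart with $d+1$ degrees of freedom. Hence $G_i$ is a copy of $G^{(1)}$, and $A_i=UG_i\Pi_yB$.

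In any Gaussian design $M$ has a density, so one of the two cases of Proposition 1 holds almost surely. Write $p(F)$ for the probability that $\sigma^*$ is stable. The matrix $M$ is similar to $-K_1G_1K_2G_2$, where
$$K_i=V_{-i}L_iU_i .$$
Thus heterogeneity matters only through $K_1$ and $K_2$.

## 3. HETEROGENEITY FIXED IN ADVANCE

### 3.1. A Formula for the Frequency of Stability

Call a random invertible matrix *isotropic* if its law is unchanged by multiplication on either side by a fixed orthogonal matrix. For a fixed invertible $K$, let $\tilde K=OKO'$, with $O$ and $O'$ independent and uniform on the orthogonal group.

Let $q(X)$ be the probability that $X$ has $d$ distinct positive eigenvalues. Let $a(X)$ be the diagonal of $T$ in the factorization $X=QT$, where $Q$ is orthogonal and $T$ is upper triangular with positive diagonal. Vectors are multiplied coordinatewise, and
$$D(a)=\prod_{i<j}(1-a_j/a_i).$$

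**LEMMA 1.** (a) *If $X$ and $Y$ are independent and isotropic, then $a(XY)$ has the law of $a(X)a(Y)$. The coordinates of $a(G^{(m)})$ are independent, with the chi distributions $\chi_{d+m},\dots,\chi_{1+m}$.*

(b) *If $X$ is isotropic and has a density, and $a=a(X)$, then*
$$q(X)=2^{-d}\,\mathbb E\big[D(a);\ a_1>\dots>a_d\big]=\frac{\mathbb E|D(a)|}{2^d\,d!}.$$

(c) *If $Y$ is isotropic and $z$ is a positive vector, then $\mathbb E\,D(a(Y)z)=D(z)$.*

*Proof.* Let $\delta=(d-1,\dots,0)$, and let $t$ be the diagonal of $T$. The change of variables $X=QT$ has Jacobian $t^\delta=\prod t_j^{d-j}$. With respect to the same measure $dQ\,dT$, the change of variables $X=QTQ^\top$ has Jacobian $\prod_{i<j}|t_i-t_j|$ (see [3]). Both are read off from the entries below the diagonal of $\Omega T$ and $\Omega T-T\Omega$, respectively, where $\Omega=Q^\top dQ$.

(a) If $Y=QT$, then $a(XY)=a(XQ)a(Y)$. The matrix $XQ$ has the law of $X$ and is independent of $Y$. The second statement follows from the first Jacobian.

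(b) Fix an ordering of the coordinates of $t$. A matrix with distinct positive eigenvalues has exactly $2^d$ representations $QTQ^\top$ with that ordering. The density of $X$ can be taken to agree at $QT$ and $QTQ^\top$. So, on the event that they are positive, the eigenvalues listed in that order are distributed according to $2^{-d}|D(a)|$ times the law of $a$, restricted to that ordering. The decreasing order gives the first formula. Averaging over all orders gives the second.

(c) Suppose first that $Y$ has a density. The argument for (b) shows that $a^{-\delta}$ times the law of $a=a(Y)$ is a permutation-invariant measure. Hence $\mathbb E\,a^{w\delta-\delta}=1$ for every permutation $w$. For general $Y$, apply this to $YG^{(0)}$ and to $G^{(0)}$, and use (a) to get the same identity. The claim follows from the Vandermonde expansion $D(a)=\sum_w\operatorname{sgn}(w)a^{w\delta-\delta}$. ■

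Signs and orthogonal factors can be absorbed into the $G_i$. Therefore
$$p(F)=q(\tilde K_1G_1\tilde K_2G_2).\tag{1}$$

### 3.2. The Best and Worst Distributions

Call $F$ *$t$-layered* if the shocks are independent centered normals whose standard deviations satisfy $s_{j+1}\ge ts_j$ in each population. Write $A^{[k]}$ for the leading $k\times k$ submatrix of $A$. The next lemma, proved in the Appendix, shows that such shocks implement the construction of [5].

**LEMMA 2.** *Suppose that*
$$(-1)^k\det A_1^{[k]}\det A_2^{[k]}>0\qquad\text{for }k=1,\dots,d.\tag{2}$$
*Then $\sigma^*$ is stable under every $t$-layered $F$ with $t$ sufficiently large.*

**PROPOSITION 2.** *Fix a Gaussian design with $n\ge3$, and let $p_n=q(G_1G_2)$.*

(a) *For every admissible $F$,*
$$p_n\le p(F)<2^{1-n}.$$
*The lower bound is attained if and only if $K_1$ and $K_2$ are multiples of orthogonal matrices.*

(b) *If $F^t$ is $t$-layered, then $p(F^t)\to2^{1-n}$ as $t\to\infty$.*

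(c) *As $n\to\infty$, $p_n=2^{-(d+m)^2/2}e^{O(\sqrt n)}$.*

*Proof.* (a) We have $0<D(a)<1$ whenever $a_1>\dots>a_d$. The upper bound thus follows from (1) and Lemma 1(b).

For the lower bound, let $r=a(\tilde K_1)a(\tilde K_2)$ and $z=a(G_1G_2)$ be independent. By Lemma 1,
$$2^dd!\,p(F)=\mathbb E|D(rz)|\ \ge\ \mathbb E\big|\mathbb E[D(rz)\mid z]\big|=\mathbb E|D(z)|=2^dd!\,p_n .$$
If both $K_i$ are multiples of orthogonal matrices, the coordinates of $r$ are equal and equality holds.

Otherwise $r_1$ is not constant, although $\prod r_j=|\det K_1K_2|$ is. The support of $r$ then contains points $r'$ and $r''$ with $r'_i/r'_j\ne r''_i/r''_j$ for some $i,j$. At a generic point of the hyperplane $r'_iz_i=r'_jz_j$, the function $D(r'z)$ changes sign and $D(r''z)$ does not. So for an open set of $z$, the variable $D(rz)$ takes both signs with positive probability. Since $z$ has a positive density, the inequality is strict.

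(b) Write $U_1=TQ$ and $V_1=Q'T'$, where $Q,Q'$ are orthogonal, $T$ is lower triangular, $T'$ is upper triangular, and both have positive diagonals. The leading minors of $A_1$ have the same signs as those of $QG_1Q'$. Negating columns shows that all $2^d$ sign patterns are equally likely. Since $A_2$ is independent of $A_1$, condition (2) has probability $2^{-d}$. Now apply Lemma 2, Fatou's lemma and part (a).

Part (c) is a calculation given in the Appendix. ■

*Remarks.*

1. In the i.i.d. design with uniform $\sigma^*$, exchangeable shocks make $L_i$ proportional to $U^{-2}$, and $\Pi_yBU^{-1}$ is orthogonal. The lower bound is then attained.

2. For $n=3$ and $m=0$, the product $G_1G_2$ has real spectrum with probability $\pi/4$ [12]. Negative determinants account for $1/2$ of this, and the rest divides equally between positive and negative spectra. Thus $p_3=(\pi-2)/8\approx0.143$. Numerical evaluation of (1) for the experiment of [4] gives about $0.167$, which agrees with the simulated 16.8%.

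## 4. HETEROGENEITY CHOSEN FOR THE GAME

Now suppose that $F$ may be chosen after the game is drawn. Index $+1$ is necessary for stability. It is not sufficient, as a game of the kind introduced by Shapley [19] shows.

**EXAMPLE 1.** The uniform equilibrium of the following game has index $+1$ and is unstable for every admissible $F$.

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 5, 4 | 4, 5 | 0, 0 |
| **1** | 0, 0 | 5, 4 | 4, 5 |
| **2** | 4, 5 | 0, 0 | 5, 4 |

Here $\det A_1=\det A_2=63$. The first row minus the second is $(5,-1,-4)$ for player 1 and $(4,1,-5)$ for player 2, and both vectors are decreasing. By cyclic symmetry, $\Delta_1\Delta_2>0$ in all nine $2\times2$ subgames. The trace of $-M$ is a positively weighted sum of these products [4, Section 4.2], so $M$ has an eigenvalue with negative real part.

In large games such examples are exceptional.

**PROPOSITION 3.** *In the base design, the probability that some admissible $F$ makes $\sigma^*$ stable tends to $1/2$ as $n\to\infty$. More precisely, given index $+1$, with probability tending to one player 1's strategies $1,\dots,d$ can be relabeled so that (2) holds.*

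*Proof.* The index is $+1$ with probability $1/2$. By Proposition 1 and Lemma 2, it suffices to prove the second statement.

The $k$th *pivot* of a matrix is its $k$th leading minor divided by the preceding one. For a permutation $\tau$, let $\alpha_k(\tau)$ be the sign of the $k$th pivot of $A_1$ with its rows in the order $\tau(1),\dots,\tau(d)$. Let $\beta_k(\tau)$ be the same for $A_2$ with its columns in that order. Condition (2) says that $\alpha_k(\tau)\beta_k(\tau)=-1$ for all $k$.

For $S\subseteq\{1,\dots,d\}$, write $\alpha_S$ and $\beta_S$ for the products over $k\in S$. Then
$$\operatorname*{avg}_\tau\prod_k\big(1-\alpha_k(\tau)\beta_k(\tau)\big)=\sum_SY_S,\qquad Y_S=(-1)^{|S|}\operatorname*{avg}_\tau\alpha_S(\tau)\beta_S(\tau).$$
The empty set contributes $1$, and the full set contributes the index. Let $R$ be the sum of the other terms. If the index is $+1$ and no relabeling works, then $R=-2$. So it is enough to show that $\mathbb ER^2\to0$. We condition on $A_2$, which makes the $\beta$'s fixed signs.

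*Step 1: Orthogonality.* Negating column $k$ of $A_1$ reverses $\alpha_k(\tau)$ for every $\tau$ and changes no other pivot. Hence the $Y_S$ are orthogonal. Negating a row reverses only the pivot at that row's position. Hence $\alpha_S(\tau)$ and $\alpha_S(\tau')$ are orthogonal unless $\tau(S)=\tau'(S)$. If $|S|=r$, then $Y_S$ is therefore an average of $\binom dr$ orthogonal terms, one for each value of $\tau(S)$.

Define
$$\gamma(S)=\min_{\mathcal T}\ \operatorname*{avg}_{\omega,\omega'\in\mathcal T}\big|\mathbb E\,\alpha_S(\omega)\alpha_S(\omega')\big|,$$
where $\mathcal T$ ranges over nonempty sets of permutations that preserve $S$. Each of the orthogonal terms is an average over $\tau$ of the variables $\operatorname{avg}_{\omega\in\mathcal T}\pm\alpha_S(\tau\omega)$. By Jensen's inequality and the exchangeability of the rows, its second moment is at most $\gamma(S)$. Thus
$$\mathbb ER^2\le\sum_{r=1}^{d-1}\gamma_{d,r},\qquad\gamma_{d,r}=\operatorname*{avg}_{|S|=r}\gamma(S).\tag{3}$$
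Since $\alpha_S(\omega)\alpha_{S^c}(\omega)=\operatorname{sgn}\omega\cdot\operatorname{sgn}\det A_1$, we have $\gamma(S)=\gamma(S^c)$. We may therefore restrict attention to $r\le d/2$.

*Step 2: Independence across intervals.* Divide the positions into intervals, and consider permutations that preserve each interval. Let $Z_J$ be the diagonal block for interval $J$ after Gaussian elimination of all earlier rows and columns. The pivots in $J$ are those of $Z_J$ with its rows permuted.

Multiply the rows of $A_1$ in each interval $J$ by an independent uniform orthogonal matrix $O_J$. This preserves the law of $A_1$ and replaces $Z_J=Q_JT_J$ by $O_JQ_JT_J$. The triangular factor affects no pivot sign, and the matrices $O_JQ_J$ are independent and uniform. So the families of signs belonging to different intervals are independent. Each family has the same law as for a standard Gaussian matrix of size $|J|$.

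*Step 3: One correlation.* In a standard Gaussian matrix, take two orders that put the same row in position $w+1$ and disjoint sets of rows before it. Their $(w+1)$th pivots are $\xi\cdot g$ and $\xi'\cdot g$, where $g$ is column $w+1$. Here $\xi$ is the linear relation among the first $w+1$ rows of the first order, restricted to the first $w$ columns, with coefficient one on the shared row. The vector $\xi'$ is defined likewise.

Given the first $w$ columns, the two pivots are centered normal with correlation $1/(|\xi||\xi'|)$. The correlation of their signs is $2/\pi$ times the arcsine of this number, so it lies between zero and $1/(|\xi||\xi'|)$. Each of $1/|\xi|$ and $1/|\xi'|$ is the absolute value of one coordinate of a uniform unit vector in $\mathbb R^{w+1}$. By the Cauchy–Schwarz inequality, the unconditional correlation of the signs lies in $[0,1/(w+1)]$.

*Step 4: A summable bound.* Let $b(S)$ count the triples $\{3l-2,3l-1,3l\}$ that meet $S$ exactly in their middle position. Let $\mathcal T$ be generated by the swaps of the outer positions of these triples. Steps 2 and 3, with $w=1$, give $\gamma(S)\le(3/4)^{b(S)}$.

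Suppose that positions are put in $S$ independently with probability $p=r/d\le1/2$. The most likely size is $r$, and the size is at most $2r$ with probability at least $1/2$. So the size equals $r$ with probability at least $1/(6r)$. Hence, for $d\ge3$,
$$\gamma_{d,r}\le6r\big(1-\tfrac14p(1-p)^2\big)^{\lfloor d/3\rfloor}\le6r\,e^{-r/80}.$$

*Step 5: Each term vanishes.* Fix $r$ and $w$, and let $k=\min S$. For all but a vanishing fraction of the sets of size $r$, the interval $[k-w,k+w^2]$ lies in $[1,d]$ and meets $S$ only at $k$. Take for $\mathcal T$ a set of $w+1$ permutations of this interval that fix $k$ and put pairwise disjoint sets of its rows before $k$. Steps 2 and 3 give $\gamma(S)\le2/(w+1)$. Since $w$ is arbitrary, $\gamma_{d,r}\to0$.

Dominated convergence in (3) completes the proof. ■

## 5. HOW MANY EQUILIBRIA CAN BE LEARNED?

Consider an $N\times N$ game with i.i.d. standard normal payoffs. Almost surely, every equilibrium has supports of equal size, and each pair of supports carries at most one equilibrium. We allow any $F$ whose marginals on sets of strategies are admissible. An equilibrium is counted as stable if it is pure, or if it is stable in the game restricted to its support.¹ Let $S_N(F)$ be the expected number of stable equilibria.

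Fix supports of size $n$. The unit vector that makes player 1 indifferent on her support has coordinates of one sign with probability $2^{1-n}$. Against this vector, her common payoff on the support is $N(0,1/n)$, and her other payoffs are standard normal. These payoffs are independent of each other and of the payoff differences within the support. The expected number of equilibria of size $n$ is therefore (compare [14])
$$\nu_{N,n}=\left[\binom Nn2^{1-n}\sqrt{\frac n{2\pi}}\int e^{-nz^2/2}\,\Phi(z)^{N-n}\,dz\right]^2,\tag{4}$$
where $\Phi$ is the standard normal distribution function.

The same independence describes the game when the supports do carry an equilibrium. The two vectors $\sigma_i^*/|\sigma_i^*|$ are independent and uniform on the positive part of the sphere. Given $\sigma^*$, the restricted game follows the i.i.d. design.

### 5.1. Logit Shocks

Logit choice arises from i.i.d. Gumbel shocks. It gives $L_i=\operatorname{diag}(x_i^*)-x_i^*x_i^{*\top}$. Let $\ell_n$ be the probability of stability under logit shocks, given that a fixed pair of supports of size $n$ carries an equilibrium. It does not depend on $N$.

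**PROPOSITION 4.** *As $n\to\infty$,*
$$\log\ell_n=-(c_*+o(1))\,n^{3/2},\qquad c_*=\frac{4\pi}{3\sqrt6}\approx1.71 .$$

The proof is in the Appendix. The exponent lies strictly between those of the two bounds in Proposition 2, for the following reason. Under logit shocks, an equilibrium with very unequal probabilities separates the scales by itself. Spreading the logarithms of the probabilities over a range $R$ has a log-probability cost of order $nR$. Once they are spread, $-\log D(a)$ is of order $n^2/R$. The two costs balance when $R$ is of order $\sqrt n$.

### 5.2. The Count

**PROPOSITION 5.** *In $N\times N$ games with i.i.d. standard normal payoffs, as $N\to\infty$:*

(a) *$\displaystyle\sup_FS_N(F)=\sum_{n=1}^N2^{1-n}\nu_{N,n}=e^{(b_*+o(1))N}$, where*
$$b_*=2\log\big(\Phi(2/\sqrt\pi)+2^{-3/2}e^{-2/\pi}\big)\approx0.112 .$$

(b) *Under logit shocks,*
$$\log S_N=(1+o(1))\frac{(\log\log N)^3}{2\pi^2}.$$

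*Proof.* (a) The restriction of a $t$-layered distribution to any support is $t$-layered. The first equality thus follows from Proposition 2 and bounded convergence. For $n=1$ and $n=2$, the probability of stability is exactly $2^{1-n}$.

By (4) and the binomial theorem, the sum agrees, up to factors polynomial in $N$, with the square of
$$\int\big(\psi(z)^N-\Phi(z)^N\big)\,dz,\qquad\psi(z)=\Phi(z)+2^{-3/2}e^{-z^2/2}.$$
The function $\psi$ is maximized at $2/\sqrt\pi$, where it exceeds one. The integrand is at most $Ne^{-z^2/2}(\max\psi)^{N-1}$. Integrating over a small neighborhood of the maximizer gives a lower bound with the same exponential rate.

(b) Let $h=\Phi'/(1-\Phi)$, and let $Z$ be the $n$th largest of $N$ independent standard normals. Using the density of $Z$, we can rewrite (4) as
$$\nu_{N,n}=\frac1n\Big(\frac\pi2\Big)^{n-1}\big(\mathbb E\,h(Z)^{n-1}\big)^2 .$$
We have $z^+\le h(z)\le z^++1$. The largest absolute value among $N$ standard normals has $L^n$ norm $O(\sqrt{n\log N})$. For large $N$ and $n\le\log N$, we also have $Z\ge\sqrt{\log N}$ with probability at least $1/2$. With $\lambda=\log\log N$, it follows that
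$$\nu_{N,n}\le e^{n\lambda+O(n\log2n)}\quad\text{for all }n,\qquad\nu_{N,n}\ge\frac{e^{(n-1)\lambda}}{4n}\quad\text{for }n\le\log N .$$

Now $S_N=\sum_n\nu_{N,n}\ell_n$. For any $c<c_*$, Proposition 4 bounds the $n$th term by a constant times
$$e^{-n}\exp(n\lambda-cn^{3/2})\le e^{-n}\exp\big(4\lambda^3/27c^2\big).$$
Since $4/(27c_*^2)=1/(2\pi^2)$, this gives the upper bound. The single term $n=\lceil3\lambda^2/2\pi^2\rceil$ gives the lower bound. ■

> ¹ For logit and independent normal shocks, this agrees with stability in the full game. Unused strategies are almost surely strictly inferior, so along a purifying sequence their choice probabilities and the associated derivatives are exponentially small in $1/\varepsilon$. Up to such errors, the Jacobian is block triangular, with one block $-I$ and one block of the form in Proposition 1. Its norm is $O(1/\varepsilon)$, so the errors move its eigenvalues by an exponentially small amount.

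## 6. CONCLUSION

For the Gaussian games studied here, each additional strategy in the support halves the best frequency of stability that a fixed distribution can deliver. In the base design, the reason is not that most equilibria are beyond the reach of learning. Nearly all large equilibria of index $+1$ are stable under some distribution, but different games need different ones. The standard specifications fall far short of the best fixed distribution.

The results have limits. They concern local stability and say nothing about the size of basins of attraction. Proposition 5 concerns expectations, which may exceed the number of stable equilibria in a typical game. Proposition 3 is proved only for the base design. We do not know whether it holds in the i.i.d. design, or whether the bound $2^{1-n}$ extends to payoffs that are i.i.d. but not normal.

## APPENDIX

*Proof of Lemma 2.* Implied constants depend only on $A_1$, $A_2$ and $\sigma^*$. Fix a population and let $u=C^{-1}(x^*)$. Conditioning on all shocks except $\theta_l$ shows that every choice probability is Lipschitz in $u_l$ with constant $O(1/s_l)$. Since $L$ is symmetric, $L_{jl}=O(1/\max(s_j,s_l))$.

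Each of the strategies $0$ and $j$ beats the other with probability bounded away from zero, so $u_j=O(s_j)$. If $f_j$ is the density of $\theta_j$, then
$$L_{jj}=\mathbb E\,f_j\Big(\max_{l\ne j}(u_l+\theta_l)-u_j\Big).$$
With probability bounded away from zero, strategy $0$ is best and $\theta_0=O(s_0)$. On that event the argument of $f_j$ is $O(s_j)$. Hence $L_{jj}\asymp1/s_j$.

The matrix with entries $\sqrt{s_js_l}\,L_{jl}$ thus has diagonal entries of order one and other entries $O(t^{-1/2})$. For large $t$, the $k$th leading minor of $L$ is therefore of order $\prod_{j=1}^ks_j^{-1}$. Every other $k\times k$ minor is smaller by a factor $O(t^{-1/2})$.

Let $\lambda_j$ be the reciprocal of the product of the two populations' $s_j$, so that $\lambda_j\ge t^2\lambda_{j+1}$. Write $\det(zI-M)=\sum_k(-1)^kE_kz^{d-k}$. By the Cauchy–Binet formula,
$$E_k=\det L_1^{[k]}\det L_2^{[k]}\Big((-1)^k\det A_1^{[k]}\det A_2^{[k]}+O(t^{-1/2})\Big).$$
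By (2), $E_k$ is positive and of order $\lambda_1\cdots\lambda_k$.

Put $z_0=t\lambda_1$ and $z_k=\lambda_k/t$ for $k=1,\dots,d$. At $z_k$, every other term of the polynomial is $O(1/t)$ times the $k$th. The polynomial therefore alternates in sign at $z_0>\dots>z_d>0$, and it has $d$ distinct positive roots. ■

*Proof of Proposition 2(c).* Let $g,g'$ be independent standard normals. The variable $|gg'|$ has moments $\mu_k=2^k\Gamma(\frac{k+1}2)^2/\pi$. By the usual integral representation of the modified Bessel function of order zero, its density is
$$w(z)=\sqrt{2/\pi}\;z^{-1/2}e^{-z}\kappa(z),\qquad\kappa(z)=\mathbb E\,(1+g^2/4z)^{-1/2}.$$
By Lemma 1(a), the coordinates of $a(G_1G_2)$ are independent with densities $z^{d-j+m}w(z)/\mu_{d-j+m}$. So Lemma 1(b) gives
$$p_n=\frac{2^{-d}}{\mu_m\cdots\mu_{d+m-1}}\int_{z_1>\dots>z_d>0}\ \prod_{i<j}(z_i-z_j)\prod_jz_j^m\,w(z_j)\,dz .$$

Without the factors $\kappa$, the integrand is proportional to the eigenvalue density of $W/2$, where $W$ is a $d\times d$ Wishart matrix with $d+2m$ degrees of freedom. The Laguerre form of Selberg's integral gives its total mass as $2^{d/2}\pi^{-d}\prod_j\Gamma(j/2)\Gamma(m+j/2)$. Hence
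$$p_n=2^{-d^2/2-md}\ \prod_{j=1}^d\frac{\Gamma(j/2)\,\Gamma(m+j/2)}{\Gamma((j+m)/2)^2}\ \cdot\ \mathbb E\prod_j\kappa(z_j).$$
The gamma product equals one for $m=0$. For $m=1$ it telescopes to a quantity of order $\sqrt d$.

By Jensen's inequality, $(1+1/4z)^{-1/2}\le\kappa(z)\le1$. The last factor thus lies between $\mathbb E\det(I+W^{-1}/2)^{-1/2}$ and $1$. Adding degrees of freedom only raises this lower bound, so take $m=0$. Then $\mathbb E\log\det W=\log d!-O(\log d)$, while
$$\mathbb E\det(W+I/2)=d!\sum_k\binom dk\frac{2^{-k}}{k!}\le d!\,e^{\sqrt{2d}}.$$
Two more uses of Jensen's inequality show that the lower bound is at least $e^{-O(\sqrt d)}$. ■

For Proposition 4, put $\zeta=\pi^2/6$, so that $c_*=\frac43\sqrt\zeta$. For $t>0$, define
$$\varphi(t)=-\log(1-e^{-t}),\qquad s(t)=-\varphi'(t)=\frac1{e^t-1}.$$
The function $\varphi$ is convex. The functions $\varphi(t)$, $s(t)$ and $ts(t)$ are decreasing, and $\int_0^\infty\varphi=\int_0^\infty ts(t)\,dt=\zeta$.

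**LEMMA 3.** *Fix $\rho\in(0,1)$. Uniformly over $a_1>\dots>a_d>0$,*
$$D(a)\le\exp\{-(c_*\sqrt\rho-o(1))\,d^{3/2}\}\ \Big(a_1^d\Big/\prod_ja_j\Big)^\rho .$$

*Proof.* Let $u_j=\log(a_1/a_j)$ and $\Lambda=\lceil d^{3/4}\rceil$. For $i\le d-2\Lambda$, let $g_i=\sqrt{\zeta/(\rho(d-i-\Lambda))}$. In $-\log D(a)=\sum_{i<j}\varphi(u_j-u_i)$, keep only the pairs $(i,i+l)$ with $i\le d-2\Lambda$ and $l\le\Lambda$. Bounding $\varphi$ below by its tangent at $lg_i$ gives
$$-\log D(a)\ge\sum_{i,l}\big[\varphi(lg_i)+lg_i\,s(lg_i)\big]-\sum_{i,l}s(lg_i)(u_{i+l}-u_i).$$

Uniformly in $i$, we have $g_i\to0$ and $\Lambda g_i\to\infty$. Comparison with integrals shows that the first sum is
$$(2\zeta-o(1))\sum_i1/g_i=(c_*\sqrt\rho-o(1))\,d^{3/2}.$$

Expand the second sum in the gaps $u_{j+1}-u_j$. For each $l$, the $j$th gap occurs for at most $l$ values of $i$. Each of these has $i>j-\Lambda$, so that $g_i\ge g=\sqrt{\zeta/(\rho(d-j))}$. The coefficient of the gap is thus at most
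$$\sum_{l\ge1}l\,s(lg)\le\zeta/g^2=\rho(d-j).$$
Since $\sum_j(d-j)(u_{j+1}-u_j)=\sum_ju_j$, the second sum is at most $\rho\sum_ju_j$. ■

*Proof of Proposition 4.* Write $y=(y_0,x)$ for a player's equilibrium strategy. Her matrix $K_i$ is
$$K(y)=\Pi_yB\,\operatorname{diag}(x)(I-\mathbf 1x^\top)\,U .$$
We have $\|B\|=\|U\|=\det U=\sqrt n$ and $|\det\Pi_yB|=1/|y|$. Hence
$$\|K(y)\|\le n,\qquad|\det K(y)|=\frac{\sqrt n}{|y|}\prod_{j=0}^dy_j .\tag{5}$$
The density of $x$ is proportional to $|y|^{-n}$, and $n^{-1/2}\le|y|\le1$. So it is bounded above and below by quantities $e^{O(n\log n)}$.

*Upper bound.* Apply Lemma 3 to (1) and the first formula of Lemma 1(b). It remains to bound $\mathbb E(a_1^d/\prod a_j)^\rho$, which by Lemma 1(a) is a product of four factors.

By (5), each $\tilde K_i$ contributes at most $n^d\,\mathbb E\prod y_j^{-\rho}$. This is $e^{O(n\log n)}$ by the density bound and Dirichlet's integral, since $\rho<1$. Each $G_i$ contributes $\mathbb E\chi_{d+1}^{\rho(d-1)}\prod_{k=2}^d\mathbb E\chi_k^{-\rho}$, which is also $e^{O(n\log n)}$. Letting $\rho\uparrow1$ gives
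$$\limsup n^{-3/2}\log\ell_n\le-c_* .$$

*Lower bound, Step 1: Reduction to an arbitrary matrix.* Let $f(K)=q(\tilde KG^{(1)})$. This depends only on the singular values of $K$ and is unchanged by scaling. By Lemma 1, removing an isotropic factor cannot raise $\mathbb E|D(a)|$. Hence
$$p(F)\ge f(K_1),\qquad f(K)\ge\frac{\mathbb E|D(a(\tilde K))|}{2^dd!}.\tag{6}$$

For diagonal $K$, we have $f(K)=q(KG^{(1)})$. The density of $KG^{(1)}$ at $X$ is a fixed constant times $|\det K|^{-n}|\det X|\exp(-\frac12\|K^{-1}X\|_{\mathrm F}^2)$. So if each singular value of $K'$ is at least the corresponding one of $K$, then
$$f(K')\ge|\det K/\det K'|^n\,f(K).\tag{7}$$

Let $K$ have singular values $1=k_1\ge\dots\ge k_d>0$. Consider the event that
$$k_j\le d^2x_j\le(1+1/d)\,k_j\qquad\text{for all }j .$$
It has probability at least $e^{-O(n\log n)}|\det K|$, and on it $|x|=O(d^{-3/2})$ and $y_0=1-O(1/d)$.

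On this event, the least singular values of $U$, $I-\mathbf 1x^\top$ and $\Pi_yB$ are all at least $1-O(1/d)$. For the last of these, note that $|\Pi_yBv|=|Bv-\lambda y|\ge|v-\lambda x|$ for some $\lambda=O(\sqrt d\,|v|)$. Thus the singular values of $K(y)$ dominate those of $bK$, for some $b=(1-O(1/d))/d^2$. By (5), $|\det K(y)|=O(\sqrt n)\,|\det bK|$. Now (6) and (7) give, for every invertible $K$,
$$\ell_n\ge e^{-O(n\log n)}\,f(K)\,\frac{|\det K|}{\|K\|^d},\tag{8}$$
with an absolute implied constant.

*Step 2: Averaging.* Average (8) over $K=H$, where $H$ is isotropic, and put $h=a(H)$. By (6),
$$\ell_n\ge e^{-O(n\log n)}\,\mathbb E\Big[|D(h)|\prod_jh_j\Big/\|H\|^d\Big].$$
We have $h_1=|He_1|\ge\|H\||v_1|$, where the top right singular vector $v$ can be taken uniform on the sphere. So $\mathbb E\log(\|H\|/h_1)=O(\log d)$. Also $\log|1-e^t|\ge-\varphi(|t|)$. With $Z_{ij}=\log(h_i/h_j)$, Jensen's inequality yields
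$$-\log\ell_n\le\sum_j\mathbb EZ_{1j}+\sum_{i<j}\mathbb E\,\varphi(|Z_{ij}|)+O(n\log n).\tag{9}$$

*Step 3: The choice of $H$.* Fix $\eta>0$. Let $H$ be a product of independent matrices $G^{(m_l)}$, $l=1,\dots,d$, with $m_l=\lceil\eta d+3l^2/8\rceil$. By Lemma 1(a), the $h_j$ are independent products of the variables $\chi_{d+m_l-j+1}$.

Recall that $\mathbb E\log\chi_{k+1}-\mathbb E\log\chi_k=1/(2k)+O(k^{-2})$ and $\operatorname{Var}\log\chi_k=O(1/k)$. Uniformly in $j$, therefore,
$$\mathbb EZ_{j,j+1}=\sum_{l=1}^d\frac{1+o(1)}{2(d-j+\eta d+3l^2/8)}=(1+o(1))\,g_j,\qquad g_j=\sqrt{\frac\zeta{d-j+\eta d}} .$$
Likewise $\operatorname{Var}Z_{ij}=O(d^{-1/2})$. The first sum in (9) is
$$\sum_j(d-j)\,\mathbb EZ_{j,j+1}\le\big(\tfrac23\sqrt\zeta+o(1)\big)\,d^{3/2}.$$

For the second sum, note that $Z_{ij}$ contains an independent summand $\log\chi_k$ with $k=O(d)$. Its density is therefore $O(\sqrt d)$, which gives $\mathbb E\,\varphi(|Z_{ij}|)^2=O(\log^2d)$. The pairs with $j-i\le d^{0.4}$ thus contribute $O(d^{1.4}\log d)$.

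Since $g_j$ increases with $j$, the remaining pairs have $\mathbb EZ_{ij}\ge(1-o(1))(j-i)g_i$, which is at least of order $d^{-0.1}$. The variable $Z_{ij}$ has a log-concave density, because each $\log\chi_k$ does. Such a variable lies more than $t$ standard deviations from its mean with probability at most $e^{1-t}$ [13]. So $|Z_{ij}-\mathbb EZ_{ij}|\le d^{-0.2}$, except with a probability smaller than any power of $1/d$. Applying the Cauchy–Schwarz inequality on the exceptional event, we obtain
$$\mathbb E\,\varphi(|Z_{ij}|)\le\varphi\big((1-o(1))(j-i)g_i\big)+o(d^{-2}).$$
Since $\sum_{l\ge1}\varphi(lg)\le\zeta/g$, the second sum in (9) is at most
$$(1+o(1))\sum_i\frac\zeta{g_i}+o(d^{3/2})\le\big(\tfrac23\sqrt\zeta\,(1+\eta)^{3/2}+o(1)\big)\,d^{3/2}.$$

Adding the two bounds and letting $\eta\downarrow0$ gives $\liminf n^{-3/2}\log\ell_n\ge-\frac43\sqrt\zeta=-c_*$. ■
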